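# The Graph Learned from a One-Factor Market

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian graph learning with degree constraints is used to find sectors in stock returns, on the premise that the Laplacian constraint discards the market factor. We ask what these methods return when the market factor is the only source of dependence. For every one-factor covariance matrix with distinct loadings, we solve the Laplacian maximum likelihood problem exactly: two stocks are adjacent iff an explicit sum over the stocks with intermediate loadings is less than one. With unit degrees and $p$ stocks whose loadings follow a density, the graph has order $p^{5/3}$ edges, and its weights converge to the kernel $\frac23(1-|x|^3)^+$. We then determine the global minimizers of the nonconvex $k$-component problem as $p\to\infty$. The components are portfolios sorted by loading, with breakpoints given by an explicit balanced-cut problem. Finally, the Student-$t$ likelihood asymptotically only rescales the loadings, by a factor that depends neither on its degrees of freedom nor on the tails of the data.

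## 1. Introduction

Graphs estimated from returns are a common tool for clustering financial assets. Cardoso, Ying, and Palomar (2020) model the precision matrix of the returns as a graph Laplacian $L$. They fix the node degrees to rule out isolated nodes, constrain the rank to obtain $k$ clusters, and use a Student-$t$ likelihood to accommodate heavy tails. They also argue that the market factor need not be removed beforehand, because standardized stocks have approximately equal loadings and $L\mathbf 1=\mathbf 0$.

This argument is exact when the loadings are equal. Standardized loadings, however, are correlations with the market, and these vary between stocks. This raises a question: *which graph, and which clusters, are learned from a market that has no sectors?* The answer is the baseline against which a learned network should be read.

We therefore take as input the covariance, or correlation, matrix
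$$\Sigma=\beta\beta^\top+\mathsf{Diag}(\psi),\qquad \beta_1<\dots<\beta_p,\qquad \psi_i>0. \tag{1}$$
Our contributions are the following.

1. We solve the Laplacian likelihood problem for (1), for every $p$. Stocks $i<j$ are adjacent iff
$$\sum_{i<l<j}\frac{(\beta_l-\beta_i)(\beta_j-\beta_l)}{\psi_l}<1,$$
and all weights are explicit (Theorem 3).
2. We extend the solution to unit degrees and find its limiting kernel and edge count, with exact constants (Theorems 4 and 5).
3. We prove that the optimal $k$-component graph asymptotically sorts the stocks by loading, and we locate the cuts (Theorem 6).
4. We prove that the heavy-tailed formulations reduce asymptotically to the Gaussian ones with rescaled loadings (Theorem 7).

### 1.1 Notation

We write $x^+=\max(x,0)$, and $e_i$ for the $i$-th coordinate vector. A Laplacian is a matrix $L=\mathsf{Diag}(W\mathbf 1)-W$, where $W=(w_{ij})$ is symmetric and nonnegative with zero diagonal. The product of its positive eigenvalues is $\det^*L$. The set $\mathcal D_k$ consists of the Laplacians with unit diagonal and exactly $k$ components. Their eigenvalues lie in $[0,2]$. The letters $c,c'$ denote positive constants independent of $p$.

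## 2. Background and Related Works

Given a similarity matrix $S$, the Laplacian maximum likelihood problem (Egilmez et al., 2017) is
$$\underset{L\text{ a connected Laplacian}}{\mathsf{minimize}}\quad \mathsf{tr}(SL)-\log\det{}^*L. \tag{2}$$
Cardoso et al. (2020) minimize this objective with prescribed degrees and rank. They use unit degrees in their experiments, so the feasible set is $\mathcal D_k$. For $S=\Sigma$, the objective on $\mathcal D_k$ equals $\sum_i\psi_i+J_1(L)$, where
$$J_\kappa(L)=\kappa\,\beta^\top L\beta-\log\det{}^*L. \tag{3}$$
For a return vector $\boldsymbol x$, the population version of their Student-$t$ objective is
$$T_\nu(L)=(p+\nu)\,\mathbb E\log\Big(1+\frac{\boldsymbol x^\top L\boldsymbol x}{\nu}\Big)-\log\det{}^*L. \tag{4}$$
For $p\ge2k$, both objectives attain their minima on $\mathcal D_k$. Indeed, there are finitely many partitions, the weights are bounded, and the objectives diverge when a component becomes disconnected.

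Few instances of (2) have been solved explicitly. Lu and Ortega (2017) treat a prescribed acyclic topology. The closest result is the explicit one-sample estimator of Truell et al. (2021), which corresponds to the limit $\psi\to\mathbf 0$ in (1), where our graph becomes a path. Röttger et al. (2023) study the same convex program for multivariate extremes and observe that its solution is typically sparse. For the related MTP$_2$ estimator, Lauritzen et al. (2019) bound the support and give closed forms for certain block graphs. With positive loadings, (1) is itself MTP$_2$ (see Agrawal et al., 2019), and its MTP$_2$ graph is complete. The locality found below is thus caused by the constraint $L\mathbf 1=\mathbf 0$. Chehab et al. (2026) build locality in factor exposures into their estimator by design.

The disappearance of $\psi$ from (3) is the mechanism by which doubly stochastic normalization removes heteroskedastic noise (Landa et al., 2021). Sparse doubly stochastic graphs also arise in quadratically regularized transport (Zhang et al., 2023; Wiesel and Xu, 2024). In one dimension, that problem has the same cube-root bandwidth, but a truncated quadratic profile. Continuum limits of balanced cuts on a prescribed kernel graph were obtained by García Trillos et al. (2016). We follow their general scheme of compactness and matching bounds. Here, however, the graph is optimized together with the partition, and the cut is decided by a term of order one in an objective of order $p^{1/3}$.

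## 3. Interpretation of the Laplacian Likelihood through Tracking Portfolios

For $i<p$, let $\mathcal U_i$ be the set of probability vectors supported on $\{i+1,\dots,p\}$. These are the long-only portfolios of stocks with loadings above $\beta_i$. The first lemma is standard Gaussian elimination on Laplacians (see, e.g., Kyng and Sachdeva, 2016).

**Lemma 1.** *Every connected Laplacian can be written as*
$$L=\sum_{i<p}\delta_i(e_i-u^i)(e_i-u^i)^\top,\qquad \delta_i>0,\quad u^i\in\mathcal U_i. \tag{5}$$
*Every matrix of this form has rank $p-1$ and $\det^*L=p\prod_i\delta_i$.*

*Proof.* Take $\delta_1=L_{11}$ and $u^1_j=w_{1j}/L_{11}$. Subtracting the first term removes node 1 and adds a weighted clique on its neighbors. This leaves a connected Laplacian on $\{2,\dots,p\}$, and we iterate. Conversely, a matrix (5) annihilates $\mathbf 1$, and by triangularity its leading minor of order $p-1$ is $\prod_i\delta_i$. Its adjugate is therefore $(\prod_i\delta_i)\mathbf 1\mathbf 1^\top$, whose trace is $\det^*L$. ∎

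For $u\in\mathcal U_i$, the variance of the error in tracking stock $i$ by the portfolio $u$ is
$$(e_i-u)^\top\Sigma(e_i-u)=\psi_i+\Lambda_i(u),\qquad \Lambda_i(u)=\sum_j\psi_ju_j^2+\Big(\sum_ju_j(\beta_j-\beta_i)\Big)^2 .$$
To minimize it, put $m_l=1/\psi_l$ and
$$F(a,b)=\sum_l m_l(\beta_l-a)^+(b-\beta_l)^+ .$$
Wherever $F$ is positive, it is strictly decreasing in $a$ and strictly increasing in $b$. The equation $F(a,r(a))=1$ thus defines an increasing bijection $r:(-\infty,\beta_p)\to(\beta_1,\infty)$, which is necessarily continuous. Define
$$P(a)=\sum_{a<\beta_l<r(a)}m_l\big(r(a)-\beta_l\big),\qquad Q(a)=\sum_{a<\beta_l<r(a)}m_l(\beta_l-a),$$
and write $r_i=r(\beta_i)$ and $P_i=P(\beta_i)$.

The next lemma is the long-only minimum variance formula of Clarke, de Silva, and Thorley (2011), applied to the loadings $\beta_j-\beta_i$. See also Gunther et al. (2026).

**Lemma 2.** *The minimizer and the minimum of $\Lambda_i$ on $\mathcal U_i$ are*
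$$u^i_j=\frac{m_j(r_i-\beta_j)^+}{P_i}\quad(j>i),\qquad \lambda_i=\frac{r_i-\beta_i}{P_i}. \tag{6}$$
*Moreover, $\Lambda_i(u)\ge\lambda_i+\sum_j\psi_j(u_j-u^i_j)^2$ for all $u\in\mathcal U_i$.*

*Proof.* Since $F(\beta_i,r_i)=1$, we have $\sum_ju^i_j(\beta_j-\beta_i)=1/P_i$. Hence
$$\tfrac12\partial_j\Lambda_i(u^i)=\frac{(r_i-\beta_j)^++\beta_j-\beta_i}{P_i}\ge\lambda_i,$$
with equality on the support of $u^i$. Euler's identity gives $\Lambda_i(u^i)=\lambda_i$, and expanding the quadratic at $u^i$ gives the inequality. ∎

As with other Cholesky parametrizations (Pourahmadi, 1999), (5) splits the likelihood into separate regressions. This is only a relaxation of (2), since a matrix (5) can have positive off-diagonal entries. The key fact is that the relaxation is tight for (1).

## 4. Main Results

### 4.1 Connected graphs

**Theorem 3.** *For $S=\Sigma$, Problem (2) has the unique solution*
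$$L(\psi)=\sum_{i<p}\frac{(e_i-u^i)(e_i-u^i)^\top}{v_i},\qquad v_i=\psi_i+\lambda_i,$$
*with $u^i,\lambda_i$ as in (6). The optimal value is $p-1-\log p+\sum_{i<p}\log v_i$. Stocks $i<j$ are adjacent iff $F(\beta_i,\beta_j)<1$. In that case $w_{ij}=m_im_jG(\beta_i,\beta_j)$, where*
$$G(s,t)=\int_{r^{-1}(t)}^{s}\frac{(r(a)-s)(t-a)+(s-a)(r(a)-t)}{(r(a)-a)^2\,Q(a)}\,da. \tag{7}$$
*Finally, $L_{ii}(\psi)\le1/\psi_i$ for all $i$.*

*Proof.* See Appendix A.1.

The neighborhoods are intervals in the order of the loadings, and the graph is complete iff $F(\beta_1,\beta_p)<1$. For evenly spread loadings and variances of order one, edges therefore start to disappear once the spread exceeds order $p^{-1/2}$.

*Remark.* The penalty $\alpha\sum_{i\ne j}|L_{ij}|=\alpha\,\mathsf{tr}L$ replaces $\psi$ by $\psi+\alpha\mathbf 1$. Theorem 3 thus gives the whole $\ell_1$ regularization path, along which edges are only ever added. For (1), this sharpens the result of Ying et al. (2020) that a large penalty yields a complete graph.

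### 4.2 Connected graphs with degree control

Let $F_0$ and $\lambda_i^{\uparrow}$ denote $F$ and $\lambda_i$ computed with $\psi=\mathbf 1$. Define $\lambda_i^{\downarrow}$ in the same way, using portfolios of the stocks below $i$. Set $\lambda_p^\uparrow=\lambda_1^\downarrow=\infty$ and $\varepsilon_i=\min(\lambda_i^\uparrow,\lambda_i^\downarrow)$. If $q$ other loadings lie within distance $\delta$ on one side of $\beta_i$, their equally weighted portfolio shows that
$$\varepsilon_i\le 1/q+\delta^2. \tag{8}$$

**Theorem 4.** *Suppose that $\varepsilon=\max_i\varepsilon_i<1$. The unique minimizer of $J_1$ on $\mathcal D_1$ is $L(y)$, for some $y$ with $1-\varepsilon_i\le y_i\le1$. In particular, $i<j$ are adjacent if $F_0(\beta_i,\beta_j)<1-\varepsilon$, and are not adjacent if $F_0(\beta_i,\beta_j)\ge1$. Moreover,*
$$0\le\min_{\mathcal D_1}J_1-\Big(\sum_{i<p}\log(1+\lambda_i^\uparrow)-1-\log p\Big)\le\sum_i\varepsilon_i^2. \tag{9}$$
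*The left inequality holds without any condition on $\varepsilon$.*

*Proof.* See Appendix A.2.

All remaining results concern $p\to\infty$ under the following assumption.

**Assumption (A).** The loadings lie in a fixed interval $I=[s_-,s_+]$. There is a continuous, strictly positive probability density $f$ on $I$ such that
$$\sup_{t\in I}\Big|\#\{i:\beta_i\le t\}-p\int_{s_-}^tf\Big|=o(p^{2/3}).$$

This holds for the quantiles of $f$. By the Dvoretzky–Kiefer–Wolfowitz inequality, it also holds almost surely for independent draws from $f$. We allow $\kappa$ in (3) to vary with $p$ in a compact subset of $(0,\infty)$, and set
$$h(s)=\Big(\frac{6}{\kappa pf(s)}\Big)^{1/3},\qquad M(s)=pf(s)h(s),\qquad K(x)=\frac23\big(1-|x|^3\big)^+ .$$

**Theorem 5.** *Under (A), the weights of the minimizer of $J_\kappa$ on $\mathcal D_1$ satisfy*
$$M(\beta_i)\,w_{ij}=K\Big(\frac{\beta_j-\beta_i}{h(\beta_i)}\Big)+o(1),$$
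*uniformly over $j\ne i$ and over $\beta_i$ in compact subsets of $(s_-,s_+)$. The number of edges is*
$$(1+o(1))\,(6/\kappa)^{1/3}\,p^{5/3}\int_If^{5/3}.$$

*Proof.* See Appendix A.3.

### 4.3 $k$-component graphs

For $s_-=t_0<t_1<\dots<t_k=s_+$, define
$$\Phi(t)=\sum_{j=1}^k\log\int_{t_{j-1}}^{t_j}f\;-\;\frac23\sum_{j=1}^{k-1}\log f(t_j).$$
This function tends to $-\infty$ when two breakpoints merge, so it attains its maximum.

**Theorem 6.** *Assume (A) and fix $k\ge2$. Let $L\in\mathcal D_k$ satisfy $J_\kappa(L)\le\min_{\mathcal D_k}J_\kappa+o(1)$. Then there is a maximizer $t$ of $\Phi$, possibly depending on $p$, such that the components of $L$ agree, up to $o(p)$ stocks, with the sets*
$$\{i:t_{j-1}<\beta_i\le t_j\},\qquad j=1,\dots,k.$$

*Proof.* See Appendix A.4.

In a market without sectors, the estimator therefore reports $k$ large clusters, determined by the market factor. The first sum in $\Phi$ favors equal sizes, and the second moves the cuts to where loadings are scarce. For uniform $f$, the clusters are the $k$ quantile portfolios.

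### 4.4 Heavy-tailed graphs

Let $\boldsymbol x=\sqrt\tau\,(\beta z+\eta)$, where $z\sim\mathcal N(0,1)$, $\eta\sim\mathcal N(\mathbf 0,\mathsf{Diag}(\psi))$ and $\tau>0$ are independent. The law of $\tau$ is fixed, with $\mathbb E\log(1+\tau)<\infty$. This covers Gaussian and multivariate Student-$t$ returns. Assume that the $\psi_i$ lie in a fixed compact subset of $(0,\infty)$, and let $\bar\psi$ be their average.

**Theorem 7.** *Assume (A), and fix $k\ge1$ and $\nu>0$. Put*
$$\kappa=(p+\nu)\,\mathbb E\big[(\nu/\tau+\|\eta\|^2)^{-1}\big].$$
*Then $\kappa\bar\psi\to1$, and every minimizer $L^\nu$ of $T_\nu$ on $\mathcal D_k$ satisfies*
$$J_\kappa(L^\nu)\le\min_{\mathcal D_k}J_\kappa+O(p^{-1/3}).$$
*For $k\ge2$, Theorem 6 therefore applies to $L^\nu$. For $k=1$, the weights $W^\nu$ of $L^\nu$ and the weights $W^\kappa$ of Theorem 5 satisfy*
$$\|W^\nu-W^\kappa\|_{\mathrm F}=O(p^{-1/3})\,\|W^\kappa\|_{\mathrm F}.$$

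*Proof.* See Appendix A.5.

Relative to the Gaussian problem with the same degrees, the Student-$t$ likelihood multiplies the bandwidth by $\bar\psi^{1/3}$. For standardized returns with $\mathbb E\tau=1$, this factor is $(1-R^2)^{1/3}$, where $R^2$ is the average share of variance explained by the market. The narrowing occurs even for Gaussian data. Cardoso et al. (2020) attribute their sparser Student-$t$ graphs to robustness against outliers. Theorem 7 exhibits a separate mechanism that concentrates the weights.

## 5. Examples

**A market of 500 stocks.** Let $\beta_i=0.3+i/1000$ for $i\le500$. With $g=j-i$, we have $F_0(\beta_i,\beta_j)=(g^3-g)/(6\cdot10^6)$. Equal weights on 125 consecutive stocks give $\varepsilon\le1/125+0.063^2<0.012$. By Theorem 4, the unit-degree graph contains every pair with $g\le180$ and no pair with $g\ge182$.

**An unbalanced cut.** Let $k=2$, and let $f$ be exponential on $I$ with $f(s_+)=10f(s_-)$. If $\pi$ is the mass below the cut, then
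$$\Phi=\log\big(\pi(1-\pi)\big)-\tfrac23\log(1+9\pi)+\text{const}.$$
Its only critical point in $(0,1)$ solves $12\pi^2-\pi-1=0$, so $\pi=1/3$. Both likelihoods separate the lowest third of the loadings from the rest.

**Sample covariances.** Let $\hat L$ minimize the objective of (2) on $\mathcal D_k$. The entries of every feasible $W$ sum to $p$, so
$$J_1(\hat L)\le\min_{\mathcal D_k} J_1+2p\max_{i\ne j}|S_{ij}-\Sigma_{ij}|.$$
For $n\ge\log p$ Gaussian observations with bounded variances, the maximum is $O_P(\sqrt{\log p/n})$. Hence Theorem 6 holds in probability when $n\gg p^2\log p$. For $k=1$, inequality (16) below shows that the relative Frobenius error of the weights vanishes when $n\gg p^{4/3}\log p$.

## 6. Conclusions

When loadings differ, the Laplacian constraint turns the market factor into a geometry. The learned graph joins stocks with nearby loadings, its optimal components are portfolios sorted by loading, and the Student-$t$ likelihood changes the bandwidth. Large, balanced clusters are therefore not by themselves evidence of sectors.

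These results describe global minimizers, not the iterates of a particular algorithm. They do not cover several factors or samples shorter than those of Section 5. For the Student-$t$ graph, we have determined the weights in Frobenius norm, but not the exact support.

## Appendix A. Proofs

### A.1 Proof of Theorem 3

By Lemmas 1 and 2, the objective at any connected Laplacian is at least
$$\sum_{i<p}(\delta_iv_i-\log\delta_i)-\log p\;\ge\;\sum_{i<p}(1+\log v_i)-\log p.$$
Equality throughout forces $L=L(\psi)$, and $L(\psi)$ attains this value. It has zero row sums and rank $p-1$. It remains to compute its entries and check their signs.

Fix $i<j$, and put $s=\beta_i$ and $t=\beta_j$. Then
$$-L_{ij}(\psi)=\frac{u^i_j}{v_i}-\sum_{l<i}\frac{u^l_iu^l_j}{v_l}. \tag{10}$$
If $F(s,t)\ge1$, then $r_l\le r_i\le t$ for all $l\le i$, and every term vanishes.

Otherwise $a_0=r^{-1}(t)<s$. Writing $r=r(a)$, consider on $(a_0,s)$ the function
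$$H(a)=\frac{(r-s)(r-t)}{(r-a)P(a)}.$$
Since $(r-a)P\ge F(a,r)=1$, we have $H(a_0+)=0$.

*Derivative.* Except at the finitely many points where $a$ or $r(a)$ is a loading, differentiating $F(a,r)=1$ gives $Qr'=P$. Also
$$P'=r'\sum_{a<\beta_l<r}m_l=r'\,\frac{P+Q}{r-a}.$$
Hence $((r-a)P)'=(r'-1)P+r'(P+Q)=2Pr'$, and
$$H'=\frac{r'}{P}\cdot\frac{(2r-s-t)(r-a)-2(r-s)(r-t)}{(r-a)^2}=\frac{(r-s)(t-a)+(s-a)(r-t)}{(r-a)^2Q}.$$
This is the integrand of (7). It is positive, because $a<s\le t<r$.

*Jumps.* The function $P$ is continuous except when $a$ is a loading. At $a=\beta_l$, its right limit is $P_l$ and its left limit is
$$P_l+m_l(r_l-\beta_l)=m_lv_lP_l.$$
For $\beta_l\in(a_0,s)$, the jump of $H$ is therefore
$$\frac{(r_l-s)(r_l-t)}{(r_l-\beta_l)P_l}\Big(1-\frac{\psi_l}{v_l}\Big)=\frac{(r_l-s)(r_l-t)}{P_l^2v_l}=\frac{u^l_iu^l_j}{m_im_jv_l}.$$
For $\beta_l\le a_0$ we have $u_j^l=0$. At the right endpoint,
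$$H(s-)=\frac{r_i-t}{m_iv_iP_i}=\frac{u^i_j}{m_im_jv_i}.$$
Now $H(s-)$ equals $\int_{a_0}^sH'$ plus the sum of the jumps. Comparison with (10) gives $-L_{ij}(\psi)=m_im_jG(s,t)>0$. Thus $L(\psi)$ is a connected Laplacian with the stated edges.

*Diagonal.* For $1<i<p$, repeat the computation with $s=t=\beta_i$. Now $m_i^2H(s-)=m_i\lambda_i/v_i=m_i-1/v_i$, so
$$L_{ii}(\psi)=\frac1{v_i}+\sum_{l<i}\frac{(u^l_i)^2}{v_l}=m_i-m_i^2G(s,s)\le m_i.$$
Also $L_{11}=1/v_1\le m_1$. Replacing $\beta$ by $-\beta$ reverses the order and leaves the unique solution unchanged, which covers $i=p$. ∎

### A.2 Proof of Theorem 4

Let $y$ lie in the box $\prod_i[1-\varepsilon_i,1]$. The minimum of $\Lambda_i$ is nondecreasing in the variances, so $L_{ii}(y)\ge1/(y_i+\lambda_i^\uparrow)$. Reversing the order gives the same bound with $\lambda_i^\downarrow$. Together with Theorem 3, this yields
$$0\le 1/L_{ii}(y)-y_i\le\varepsilon_i. \tag{11}$$
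The continuous map $y\mapsto(1+y_i-1/L_{ii}(y))_i$ thus sends the box into itself. By Brouwer's theorem it has a fixed point $y$, and then $L(y)\in\mathcal D_1$.

Let $\mathcal J_y(L)=J_1(L)+\sum_iy_iL_{ii}$, which is the objective of (2) with $\psi=y$. On $\mathcal D_1$ it differs from $J_1$ by a constant, so $L(y)$ is the unique minimizer of $J_1$ there. The edge criteria follow because the function $F$ for $\psi=y$ lies between $F_0$ and $F_0/(1-\varepsilon)$.

Put $L^0=L(\mathbf 1)$. The expression in parentheses in (9) is $\mathcal J_{\mathbf 1}(L^0)-p$. The left inequality holds because $L^0$ minimizes $\mathcal J_{\mathbf 1}$ over a set containing $\mathcal D_1$. For the right inequality,
$$J_1(L(y))\le\mathcal J_y(L^0)-\sum_iy_i=\mathcal J_{\mathbf 1}(L^0)-p+\sum_i(1-y_i)(1-L^0_{ii}).$$
By (11), both factors in the last sum lie in $[0,\varepsilon_i]$. ∎

### A.3 Proof of Theorem 5

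From now on, put $N=p^{2/3}$. The objective $J_\kappa$ is $J_1$ for the loadings $\sqrt\kappa\beta$. In the original coordinates, this changes the definition of $r$ to $\kappa F(a,r(a))=1$ and leaves (6) and (7) unchanged.

By (A), any $O(N)$ consecutive loadings span a length $O(p^{-1/3})$. Hence (8) gives $\varepsilon=O(1/N)$, and Theorem 4 applies with $m_l=1/y_l=1+o(1)$.

Let $a<b$ be points of $I$ within $O(p^{-1/3})$ of $s$. Integration by parts against (A), with the uniform continuity of $f$, gives uniformly
$$F(a,b)=\tfrac16pf(s)(b-a)^3+o(1).$$
In the same way, the sums of $m_l(b-\beta_l)$ and of $m_l(\beta_l-a)$ over $a<\beta_l<b$ both equal $\frac12pf(s)(b-a)^2+o(p^{1/3})$. For $s$ in a compact subset of the interior, with $h=h(s)$ and $M=M(s)$, it follows that
$$r(a)-a\sim h,\qquad P(a)\sim Q(a)\sim Mh/2. \tag{12}$$

Take $s=\beta_i$ and $t=\beta_j=s+xh$ with $0\le x\le1$. Substituting $a=s-\theta h$ in (7) gives
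$$MG(s,t)=2\int_0^{1-x}\big[(1-\theta)(x+\theta)+\theta(1-\theta-x)\big]\,d\theta+o(1)=\tfrac23(1-x^3)+o(1).$$
For $x>1$, either there is no edge or the range of integration has length $o(h)$, so $Mw_{ij}=o(1)$. The case $j<i$ follows by reflection.

By (12), an interior stock $i$ has $(1+o(1))M(\beta_i)$ neighbors above it. The estimate of $F$ shows that every edge has length $O(p^{-1/3})$, also near the endpoints. Thus every stock has $O(N)$ neighbors, and the number of edges is $(1+o(1))\,p\int_IMf$. ∎

### A.4 Proof of Theorem 6

Throughout, tracking variances are computed with $\psi=\mathbf 1$ and loadings $\sqrt\kappa\beta$.

To obtain a reference without an upper boundary effect, append auxiliary loadings with spacing $1/(pf(s_+))$ on $(s_+,s_++1]$, and extend $f$ there as a constant. Let $\bar r_i,\bar u^i,\bar\lambda_i$ be the quantities of Lemma 2 in this extended market. The argument for (12), with $a=\beta_i$, gives uniformly for $i\le p$
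$$\bar r_i-\beta_i\sim h(\beta_i),\qquad\bar\lambda_i\sim2/M(\beta_i).$$
It also gives $\bar u^i_j\ge c'/N$ whenever $0<j-i\le2n_0$, where $n_0=\lfloor cN\rfloor$ and $c$ is small enough.

List a set $C\subset\{1,\dots,p\}$ as $i_0>i_1>\cdots$, and call $q$ the *rank* of $i_q$. For $q\ge1$, let $\lambda^C_{i_q}$ be the minimum of $\Lambda_{i_q}$ over portfolios in $\mathcal U_{i_q}$ supported on $C$. Define
$$\xi_i=\log\frac{1+\lambda_i^C}{1+\bar\lambda_i}\ge0,\qquad E(C)=\sum_{q\ge1}\xi_{i_q}.$$
The objective $J_\kappa$ is additive over components. The left inequality of (9) therefore shows that every $L\in\mathcal D_k$, with components $C_1,\dots,C_k$, satisfies
$$J_\kappa(L)\ge A_p+\sum_{j=1}^k\big(E(C_j)-\log|C_j|\big)-o(1), \tag{13}$$
where $A_p=\sum_{i\le p}\log(1+\bar\lambda_i)-k=O(p^{1/3})$.

If the $C_j$ are intervals of at least $cp$ indices, the error in (9) is $O(p/N^2)=o(1)$. The best graph with these components then attains (13) up to $o(1)$.

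Let $\lambda(i,q)$ be the minimum of $\Lambda_i$ over portfolios on $\{i+1,\dots,i+q\}$. For a long-only portfolio, $\Lambda_i$ is nondecreasing in each gap $\beta_j-\beta_i\ge0$. Hence
$$\lambda^C_{i_q}\ge\lambda(i_q,q)\ge1/q, \tag{14}$$
and the first inequality is an equality when $C$ is an interval. The next lemma computes the cost of ending a component at $t$.

**Lemma 8.** *Let $C$ satisfy $|C|/N\to\infty$. Suppose that $\beta_{i_q}\to t$ uniformly over $\epsilon N\le q\le N/\epsilon$, for every fixed $\epsilon\in(0,1)$. Then*
$$\sum_{q\ge1}\log\frac{1+\lambda(i_q,q)}{1+\bar\lambda_{i_q}}=\log M(t)+c_0+o(1),\qquad c_0=\log\tfrac32-2 .$$

*Proof.* Write $i=i_q$. If $\beta_{i+q}\ge\bar r_i$, then $\bar u^i$ is feasible and the summand vanishes. For small $\epsilon$, this covers all $q>N/\epsilon$.

If $\beta_{i+q}<\bar r_i$, the optimal portfolio holds all $q$ stocks, because deleting stocks can only raise the threshold in Lemma 2. The sign constraints are then inactive. Let $g_j=\sqrt\kappa(\beta_j-\beta_i)$ for $i<j\le i+q$, and let $\bar g$ be their mean. Minimizing $\|u\|^2+(u^\top g)^2$ subject to $u^\top\mathbf 1=1$ gives
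$$\lambda(i,q)=\frac1q+\frac{\bar g^2}{1+\sum_j(g_j-\bar g)^2}.$$
Let $q\ge\epsilon N$, $M=M(t)$ and $x=q/M$, so that $x\le1+o(1)$. By (A) and the identity $\kappa Mh(t)^2=6$,
$$M\bar g^2=\tfrac32x^2+o(1),\qquad\sum_j(g_j-\bar g)^2=\tfrac12x^3+o(1).$$
The terms with $q\ge\epsilon N$ thus form a Riemann sum, equal to
$$\int_{\epsilon N/M}^1\Big(\frac1x+\frac{3x^2}{2+x^3}-2\Big)dx+o(1)=\log\frac{M}{\epsilon N}+c_0+O(\epsilon)+o(1).$$
For $q<\epsilon N$, equal weights and (14) give $\lambda(i,q)=1/q+O(1/N)$. These terms sum to $\log(\epsilon N)+O(\epsilon)+o(1)$. Add the two contributions and let $\epsilon\to0$. ∎

*Step 1: upper bound.* For breakpoints $t$, define
$$V_p(t)=A_p+\sum_{j=1}^k\Big(\log M(t_j)+c_0-\log\Big(p\int_{t_{j-1}}^{t_j}f\Big)\Big).$$
Since $M$ is proportional to $f^{2/3}$ and $t_k=s_+$, the sum $V_p(t)+\Phi(t)$ does not depend on $t$. Applying Lemma 8 to an interval partition gives, for each fixed $t$ and each $k\ge1$,
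$$\min_{\mathcal D_k}J_\kappa\le V_p(t)+o(1)=A_p+k\log(N/p)+O(1). \tag{15}$$

*Step 2: all components are large.* Let $L$ be as in the theorem, and let $C$ be one of its components. By (14), for $n\le\min(|C|,N+1)$ the ranks below $n$ contribute at least $\log n-O(1)$ to $E(C)$. Hence
$$E(C)-\log|C|\ge\log\frac{\min(|C|,N)}{|C|}-O(1)\ge\log\frac Np-O(1).$$
By (13) and (15), these inequalities are tight up to $O(1)$ for every component. Therefore $|C|\ge cp$ and $E(C)=\log N+O(1)$. Subtracting the contribution of the first ranks, we obtain, for each fixed $\epsilon\in(0,1]$,
$$\sum_{q\ge\epsilon N}\xi_{i_q}=O(1). \tag{$*$}$$

*Step 3: components do not interlace.* Let $D_i$ count the indices $j\le p$ with $0<j-i\le2n_0$ that lie outside the component $C$ of $i$. A portfolio supported on $C$ vanishes at these indices. Lemma 2 then gives $\lambda_i^C\ge\bar\lambda_i+cD_i/N^2$, so $\xi_i\ge c'D_i/N^2$. Use $(*)$ for ranks at least $N$, and $D_i\le2n_0$ for the other ranks. This yields
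$$\sum_iD_i=O(N^2).$$

Split the indices into consecutive blocks of size $n_0$, ignoring a final incomplete block. Label each block by a component that is most frequent in it. Each stock outside the component labelling its block accounts for at least $n_0/k$ of the pairs counted by $\sum_iD_i$. There are thus only $O(N)$ such stocks. Two adjacent blocks with different labels account for at least $(n_0/k)^2$ pairs, so the label changes $O(1)$ times.

From any subsequence, extract a further one along which the succession of labels is fixed and the loadings at the changes converge. This divides $I$ into finitely many labelled intervals of positive length. A compact subset of the interior of such an interval contains only $O(N)$ stocks from other components. By Step 2, every component labels at least one interval.

*Step 4: a component cannot resume after a gap.* Suppose that an interval labelled $C$ lies to the left of an interval $I'$ with another label. Let $s$ be an interior point of $I'$. We claim that $C$ has $o(N)$ members with loading above $s$.

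Suppose instead that it has at least $\epsilon N$ such members along a subsequence. Fix a compact interval of positive length in the interior of $I'$, to the left of $s$. It contains $O(N)$ members of $C$. It therefore has a subinterval $[a,a+\delta]$, with $\delta=p^{-1/6}$, containing $O(N\delta)=O(\sqrt p)$ members.

List the members of $C$ with loading below $a$ as $j_0>j_1>\cdots$. There are at least $cp$ of them, and each has rank at least $\epsilon N$. The interval $(\beta_{j_q},\beta_{j_q}+\delta]$ contains at most $n_q=q+c'\sqrt p$ members of $C$. If a portfolio on $C$ puts mass $\theta$ on these members, then
$$\Lambda_{j_q}\ge\frac{\theta^2}{n_q}+\kappa\delta^2(1-\theta)^2\ge\frac1{n_q+1/(\kappa\delta^2)}=\frac1{q+O(\sqrt p)}.$$
Summing over $q\le N$ gives
$$\sum_{q\le N}\xi_{j_q}\ge\log\frac N{\sqrt p}-O(1)=\frac16\log p-O(1).$$
This contradicts $(*)$ and proves the claim.

*Step 5: location of the cuts.* By Step 4, the intervals carrying a given label are consecutive. After renumbering, there are thus breakpoints $t$ such that $C_j$ agrees with $\{i:t_{j-1}<\beta_i\le t_j\}$ up to $o(p)$ stocks.

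For every $\delta>0$, the component $C_j$ has $o(N)$ members above $t_j+\delta$, and order $p$ members above $t_j-\delta$. Lemma 8 therefore applies to $C_j$ at $t_j$. With (13) and (14), it gives
$$J_\kappa(L)\ge V_p(t)-o(1).$$
Comparing with (15) at any other $t'$ yields $\Phi(t)\ge\Phi(t')$. Every subsequence thus has a further subsequence along which the conclusion holds, which proves the theorem. ∎

### A.5 Proof of Theorem 7

For $L=\mathrm{Id}-W\in\mathcal D_k$, put $\sigma=\nu/\tau$ and $B=\beta^\top L\beta$. Write
$$Y=(\beta z+\eta)^\top L(\beta z+\eta)=Y_1+\Delta,\qquad Y_1=\|\eta\|^2+z^2B,\qquad \Delta=2z\beta^\top L\eta-\eta^\top W\eta.$$
All bounds below are uniform in $L$.

*Moments.* The eigenvalues of $L$ lie in $[0,2]$ and average to $1$, so at least $p/3$ of them are at least $1/2$. Since $\Sigma\succeq(\min_i\psi_i)\mathrm{Id}$, the variable $Y$ stochastically dominates $c\chi^2_{\lceil p/3\rceil}$. So does $\|\eta\|^2$. Both $1/Y$ and $1/\|\eta\|^2$ thus have $L^4$ norm $O(1/p)$. The law of large numbers and uniform integrability now give $\kappa\bar\psi\to1$.

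Gaussian hypercontractivity states that $\|\Delta\|_{L^4}\le3\|\Delta\|_{L^2}$ for polynomials of degree two (Janson, 1997, Chapter 5). Since $L^2\preceq2L$,
$$\mathbb E\Delta^2=4\beta^\top L\,\mathsf{Diag}(\psi)L\beta+2\sum_{i,j}\psi_i\psi_jw_{ij}^2=O\big(B+\|W\|_{\mathrm F}^2\big).$$

*Expansion.* Let $U=\Delta/(\sigma+Y_1)>-1$. Averaging over the signs of the $\eta_i$ gives $\mathbb EU=0$. Moreover,
$$0\le U-\log(1+U)\le\frac{U^2}{1+U}\le\frac{\Delta^2}{\|\eta\|^2Y}.$$
By Hölder's inequality, there is a constant $a_p$, independent of $L$, such that
$$T_\nu(L)=a_p+\varphi(B)-\log\det{}^*L-\mathcal R(L),\qquad 0\le\mathcal R(L)\le\frac{c'(B+\|W\|_{\mathrm F}^2)}p,$$
where
$$\varphi(B)=(p+\nu)\,\mathbb E\log\Big(1+\frac{z^2B}{\sigma+\|\eta\|^2}\Big).$$
The function $\varphi$ is increasing and satisfies $\kappa B-c'B^2/p\le\varphi(B)\le\kappa B$. In particular, $\varphi(B)\ge c\min(B,p)$ and $T_\nu-a_p\le J_\kappa$.

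*Bounds at the minimizer.* Sum the inequality $-\log\mu\ge1-\mu+(1-\mu)^2/8$, valid on $(0,2]$, over the positive eigenvalues of $L$. This gives
$$-\log\det{}^*L\ge\tfrac18\|W\|_{\mathrm F}^2-\tfrac98k.$$
Also $\mathcal R=O(1)$, because $B=O(p)$ and $\|W\|_{\mathrm F}^2\le p$. By (15),
$$T_\nu(L^\nu)-a_p\le\min_{\mathcal D_k}J_\kappa\le O(p^{1/3}).$$
It follows that $B$ and $\|W\|_{\mathrm F}^2$ are $O(p^{1/3})$ at $L^\nu$. Consequently,
$$J_\kappa(L^\nu)\le T_\nu(L^\nu)-a_p+c'B^2/p+\mathcal R(L^\nu)\le\min_{\mathcal D_k}J_\kappa+O(p^{-1/3}).$$

*The connected case.* The set $\mathcal D_1$ is convex. On it, the second derivative of $-\log\det^*$ in a direction $Z$ is $\mathsf{tr}(L^\dagger ZL^\dagger Z)\ge\|Z\|_{\mathrm F}^2/4$. Furthermore, $W^\kappa$ has $O(p^{5/3})$ nonzero entries, which sum to $p$. Strong convexity and the Cauchy–Schwarz inequality give, respectively,
$$\|W-W^\kappa\|_{\mathrm F}^2\le8\Big(J_\kappa(L)-\min_{\mathcal D_1}J_\kappa\Big),\qquad\|W^\kappa\|_{\mathrm F}^2\ge cp^{1/3}. \tag{16}$$
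Taking $L=L^\nu$ proves the last assertion. ∎
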